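\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ACC}{\mathrm{ACC}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\fp}{\operatorname{fp}}

\title{Beat the rest: A short proof of the\\ ROC limit for Best-of-N}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Best-of-N (BoN) sampling draws $N$ answers from a language model and keeps the one that a verifier scores highest. Dorner, Chen, Cruz and Yang showed that its limiting accuracy is set by the base accuracy and the slope of the verifier's ROC curve at the origin, and agrees with that of Rejection Sampling (RS). We give a short, self-contained proof of this theorem. An answer wins exactly when it clears the threshold set by its rivals. Conditioning on the rivals therefore expresses BoN accuracy directly through true and false positive rates, and the theorem reduces to averaging two linear inequalities. The proof uses no densities or quantile transform and evaluates no integral. It allows arbitrary score ties, treats both cases of the theorem at once, and needs only that the slope at the origin exists.
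\end{abstract}

\section{Introduction}

A simple way to turn test-time compute into accuracy is to sample several answers and let a \emph{verifier} choose among them \citep{cobbe}. \emph{Rejection Sampling} (RS) keeps the first answer whose score clears a threshold, while \emph{Best-of-N} (BoN) keeps the top-scoring answer out of $N$. When the verifier makes mistakes, neither method needs to become perfect as compute grows.

\citet{dorner} identified where both methods end up. Let $\pi$ be the accuracy of a single sample and $T$ the verifier's ROC curve, assumed continuously differentiable near zero. Their main theorem \citep[Theorem~1]{dorner} states that the accuracy $\ACC(g_N)$ of BoN satisfies
\begin{equation}\label{eq:source}
\lim_{N\to\infty}\ACC(g_N)=
\begin{cases}
1 & \text{if } T(0)>0,\\[2pt]
\dfrac{\pi\, T'(0)}{\pi\, T'(0)+1-\pi} & \text{if } T(0)=0.
\end{cases}
\end{equation}
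For RS, the same limit is immediate from Bayes' rule. For BoN, their proof takes several pages. We show that BoN is hardly more difficult than RS. We make three contributions:
\begin{itemize}
\item We write the probabilities that BoN succeeds and fails in terms of the true and false positive rates of one random threshold (\Cref{prop:rivals}).
\item We deduce \eqref{eq:source} from two linear inequalities, under a weaker assumption and with a bound for every $N\geq2$ (\Cref{thm:limit}). The complete argument is in Appendices~\ref{proof:rivals} and~\ref{proof:limit}. It takes less than a page and uses no result of \citep{dorner}.
\item As by-products, we recover the integral formula for BoN and the dominance of RS for concave ROC curves, both from \citep{dorner}, in a few lines each (\Cref{prop:fixed}).
\end{itemize}
After reviewing earlier work (\Cref{sec:rel}) and fixing notation (\Cref{sec:formal}), we recall the calculation for RS (\Cref{sec:rs}) and then turn to BoN (\Cref{sec:bon}).

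\section{Related work}\label{sec:rel}

\paragraph{Rejection Sampling}
\citet{stroebl} show that the false positives of a binary verifier cap the benefit of resampling. \citet{dorner} describe the whole trade-off between cost and accuracy through the ROC curve. Our setup and \Cref{sec:rs} follow their work.

\paragraph{Best-of-N}
The proof of \eqref{eq:source} in \citep{dorner} conditions on the number of correct samples. It removes ties by a distributional transform, writes the conditional accuracy as an integral, and finds the limit of that integral at the expected counts by dominated convergence. A monotonicity lemma for non-integer counts and Hoeffding's inequality then handle the random counts. These last two steps can be avoided by rescaling the integral in \eqref{eq:integral} below, but one must still derive that formula and pass to the limit in it.

The shortest other route we know uses the \emph{local precision} $Q(u)$, the probability that an answer at score quantile $u$ is correct. For continuous scores, BoN accuracy equals $\int_0^1 Q(u)Nu^{N-1}\,du$; see \citet{khalaf} and \citet[Proposition~3.1]{gui}. \citet[Proposition~3]{iyengar} shows, for binned scores or scores with densities, that BoN accuracy tends to the limiting local precision at the top of the score range, if there is one. To obtain \eqref{eq:source} this way, one must also reduce general scores to continuous ones, express $Q$ through $T'$ by a change of variables, use the continuity of $T'$, and treat $T(0)>0$ separately. Our proof needs neither the quantile formula nor these four steps. \citet{yano} study the same competition between correct and incorrect answers through extreme value approximations.

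\paragraph{Conditioning on the rivals}
The device behind \Cref{prop:rivals} is classical. In a second-price auction, each bidder faces a price equal to the best rival bid \citep{vickrey}. Likewise, given the second largest of $N$ independent draws from a continuous distribution, the largest follows that distribution truncated from below \citep{david}. Closest to our use, \citet{sriraman} apply the top-$k$ version of this fact to uniform ranks, writing the value of a top-quantile selection rule as an expected tail mean. We claim neither the device nor the limit as new. Our contribution is the proof obtained by applying the device to raw scores, once for each label, so that the coordinates of the ROC curve appear without any translation.

\section{Formal setup}\label{sec:formal}

Fix a query, and let $X$ be a random answer from the generator. The label $y(X)\in\{0,1\}$ records whether $X$ is correct, and $\pi\coloneqq P[y(X)=1]$ lies in $(0,1)$. The verifier assigns a score $f(X)\in[0,1]$, whose distribution is arbitrary.

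As in \citep{dorner}, ties are broken by an independent uniform variable $U\in[0,1]$. We set $Z\coloneqq(f(X),U)$ and order $[0,1]^2$ lexicographically. A \emph{threshold} $z=(\tau,q)\in[0,1]^2$ accepts $X$ when $Z\geq z$, that is, when $f(X)>\tau$, or $f(X)=\tau$ and $U\geq q$. These are exactly the classifiers $h^{\tau,q}$ of \citep{dorner}. Each threshold has two rates, both non-increasing in $z$:
\begin{itemize}
\item $\tp(z)\coloneqq P[Z\geq z\mid y(X)=1]$, its true positive rate;
\item $\fp(z)\coloneqq P[Z\geq z\mid y(X)=0]$, its false positive rate.
\end{itemize}

\begin{definition}[ROC curve \citep{dorner}]\label{def:roc}
For $F\in[0,1]$, let $T(F)\coloneqq\max\{\tp(z):\fp(z)=F\}$, and let $z_F$ be a threshold attaining the maximum.
\end{definition}

The existence of $z_F$ is part of the setting of \citep{dorner}; we include the routine check in \Cref{app:roc}. If $F<F'$, then $z_F>z_{F'}$, so $T$ is non-decreasing.

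\subsection{Two Resampling Methods}

\paragraph{Rejection Sampling (RS):} Draw independent copies of $(X,U)$ and return the first answer accepted by $z_F$.

\paragraph{Best-of-N (BoN):} Draw $N$ independent copies $(X_i,U_i)$ and return the answer with the largest $Z_i=(f(X_i),U_i)$. The $U_i$ are almost surely distinct, so the winner is unique. We write $\ACC(g_N)$ for the probability that it is correct.

\section{Rejection Sampling}\label{sec:rs}

The threshold $z_F$ accepts a sample with probability $\pi T(F)+(1-\pi)F$. When this is positive, its reciprocal $C(F)$ is the expected number of samples used by RS, and RS errs with probability $C(F)(1-\pi)F$. For $F>0$, the accuracy of RS is thus
\begin{equation}\label{eq:rs}
\bar A(F)=\phi\!\left(\frac{T(F)}{F}\right),
\qquad\text{where}\quad
\phi(s)\coloneqq\frac{\pi s}{\pi s+1-\pi},\quad \phi(\infty)\coloneqq1.
\end{equation}
The map $\phi$ is a continuous increasing bijection from $[0,\infty]$ to $[0,1]$. Hence $\bar A(F)$ converges as $F\downarrow0$ exactly when $T(F)/F$ has a limit $\alpha\in[0,\infty]$, and it then converges to $\phi(\alpha)$.

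\section{Best-of-N}\label{sec:bon}

BoN has no fixed threshold, but each of its samples faces a random one: the best of the other samples. Our first proposition makes this precise.

\begin{proposition}\label{prop:rivals}
Let $N\geq2$ and $M\coloneqq\max\{Z_2,\dots,Z_N\}$. Then
\begin{equation}\label{eq:rivals}
\ACC(g_N)=N\pi\,\E[\tp(M)]
\qquad\text{and}\qquad
1-\ACC(g_N)=N(1-\pi)\,\E[\fp(M)].
\end{equation}
\end{proposition}

The proof, in \Cref{proof:rivals}, uses only symmetry and independence. The usual calculation fixes a candidate and averages over its rivals, which produces a power of the score distribution function. Fixing the rivals and averaging over the candidate produces the two rates that define the ROC curve.

\subsection{High-compute Regime}

By \eqref{eq:rivals}, the accuracy of BoN is determined by $\pi$ and the ratio of $\E[\tp(M)]$ to $\E[\fp(M)]$, so neither expectation has to be computed. Outside an event of exponentially small probability, $M$ is a strict threshold. For strict thresholds, the ratio of $\tp$ to $\fp$ is close to the slope of the ROC curve at the origin. This leads to the main result.

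\begin{theorem}\label{thm:limit}
Suppose that $\alpha\coloneqq\lim_{F\downarrow0}T(F)/F$ exists in $[0,\infty]$. Then
\[
\lim_{N\to\infty}\ACC(g_N)=\phi(\alpha).
\]
\end{theorem}

The proof is in \Cref{proof:limit}. \Cref{thm:limit} contains both cases of \eqref{eq:source}. If $T(0)>0$, then $T(F)/F\geq T(0)/F\to\infty$, and the limit is $\phi(\infty)=1$. If $T(0)=0$ and $T$ is differentiable at zero, then $\alpha=T'(0)$.

\subsection{Fixed-compute Regime}

The same two identities recover the integral formula of \citep[Proposition~5]{dorner} and the comparison with RS in \citep[Proposition~6]{dorner}. Neither is needed for \Cref{thm:limit}.

\begin{proposition}[\citet{dorner}]\label{prop:fixed}
Let $N\geq2$ and $\psi(F)\coloneqq1-\pi T(F)-(1-\pi)F$. Then
\begin{equation}\label{eq:integral}
\ACC(g_N)=1-(1-\pi)N\int_0^1\psi(F)^{N-1}\,dF.
\end{equation}
If $T$ is concave and $C(F_N)=N$, then RS with threshold $z_{F_N}$ is at least as accurate as BoN.
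\end{proposition}

The proof is in \Cref{proof:fixed}. As in \citep{dorner}, the comparison rests on Jensen's inequality, which we can apply to the ROC curve itself. The random threshold $M$ accepts as often as $z_{F_N}$ does, but its pair of average rates lies on or below the curve.

\subsection{Does the ROC Curve Need to be Smooth?}

It does not. By \eqref{eq:rs}, the bound \eqref{eq:bound} in the proof of \Cref{thm:limit} says that for every verifier, every $N\geq2$ and every $\delta\in(0,1]$,
\[
\inf_{0<F\leq\delta}\bar A(F)-\eta_N\;\leq\;\ACC(g_N)\;\leq\;\sup_{0<F\leq\delta}\bar A(F)+\eta_N,
\qquad \eta_N=N\bigl(1-(1-\pi)\delta\bigr)^{N-1}.
\]
Thus BoN converges whenever RS does, and to the same value.

For example, let $X$ be uniform on $(0,1]$, let $f(X)=1-X$, and call $X$ correct when $\lfloor1/X\rfloor$ is even. The ROC curve has jumps arbitrarily close to zero, and the local precision alternates between $0$ and $1$. Neither \citep[Theorem~1]{dorner} nor \citep[Proposition~3]{iyengar} gives a limit here. However, the labels alternate on intervals of decreasing length $1/(k(k+1))$, so the correct and incorrect parts of $(0,s]$ differ in measure by $O(s^2)$. Hence $\bar A(F)\to1/2$, and so $\ACC(g_N)\to1/2$.

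\section{Discussion}

RS and BoN share a limit because BoN is itself a threshold rule, with a threshold drawn from the rival samples. Any linear inequality between the two rates that holds for all strict thresholds survives this randomization, up to an exponentially small error. The argument relies on a candidate being independent of its rivals. Finding a substitute for \Cref{prop:rivals} when later answers are revisions of earlier ones is a natural next question.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:rivals}}\label{proof:rivals}

\begin{proof}
Almost surely there is exactly one winner, and it is sample $1$ if and only if $Z_1\geq M$. By symmetry, and because $(X_1,U_1)$ is independent of $M$,
\[
\ACC(g_N)=N\,P[y(X_1)=1,\ Z_1\geq M]=N\,\E[\pi\tp(M)].
\]
The same calculation with $y(X_1)=0$ gives the second identity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{proof:limit}

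\begin{proof}
Fix $\delta\in(0,1]$, and let $a$ and $b$ be the infimum and supremum of $T(F)/F$ over $0<F\leq\delta$. We show that for $N\geq2$,
\begin{equation}\label{eq:bound}
\phi(a)-\eta_N\leq\ACC(g_N)\leq\phi(b)+\eta_N,
\qquad \eta_N\coloneqq N\bigl(1-(1-\pi)\delta\bigr)^{N-1}.
\end{equation}
The theorem follows by letting $N\to\infty$, so that $\eta_N\to0$, and then $\delta\to0$, so that $a,b\to\alpha$. If $b=\infty$, the upper bound is trivial and the inequalities involving $b$ below are omitted. Otherwise $T(F)\leq bF$ on $[0,\delta]$, including at zero because $T$ is non-decreasing.

First, every threshold $z\geq z_\delta$ has $\fp(z)\leq\delta$ and satisfies
\begin{equation}\label{eq:cone}
a\fp(z)\leq\tp(z)\leq b\fp(z).
\end{equation}
The right inequality holds because $\tp(z)\leq T(\fp(z))$. The left one is trivial if $\fp(z)=0$. Otherwise, each $0<F<\fp(z)$ has $z_F>z$, so $\tp(z)\geq T(F)\geq aF$, and we let $F\uparrow\fp(z)$.

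Next, each sample is accepted by $z_\delta$ with probability at least $(1-\pi)\delta$, so $N\,P[M<z_\delta]\leq\eta_N$. Since both rates lie in $[0,1]$, \eqref{eq:cone} gives
\[
a\fp(M)-a\,\mathbb{I}[M<z_\delta]\;\leq\;\tp(M)\;\leq\;b\fp(M)+\mathbb{I}[M<z_\delta].
\]
Multiply by $N$ and take expectations. With $A\coloneqq\ACC(g_N)$, \Cref{prop:rivals} turns this into
\[
a\,\frac{1-A}{1-\pi}-a\eta_N\;\leq\;\frac{A}{\pi}\;\leq\;b\,\frac{1-A}{1-\pi}+\eta_N.
\]
Solving for $A$ yields $\phi(a)-(1-\pi)\phi(a)\eta_N\leq A\leq\phi(b)+\pi(1-\phi(b))\eta_N$, which implies \eqref{eq:bound}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{proof:fixed}

\begin{proof}
Let $\bar F\coloneqq\E[\fp(M)]$. With $z_F$ chosen as in \Cref{app:roc}, we have $\fp(M)>F$ if and only if $M<z_F$. This means that $z_F$ rejects all $N-1$ rivals, which has probability $\psi(F)^{N-1}$. Hence $\bar F=\int_0^1\psi(F)^{N-1}\,dF$, and \eqref{eq:integral} is the second identity in \eqref{eq:rivals}.

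Now let $T$ be concave. Adding the two identities in \eqref{eq:rivals}, and then using $\tp(M)\leq T(\fp(M))$ and Jensen's inequality, we get
\[
\pi T(F_N)+(1-\pi)F_N=\frac1N=\pi\,\E[\tp(M)]+(1-\pi)\bar F\leq\pi T(\bar F)+(1-\pi)\bar F.
\]
As $\pi T(F)+(1-\pi)F$ is strictly increasing in $F$, it follows that $F_N\leq\bar F$. So the error probability $N(1-\pi)F_N$ of RS is at most the error probability $N(1-\pi)\bar F$ of BoN.
\end{proof}

\section{The ROC curve is well defined}\label{app:roc}

Fix $F\in[0,1]$ and put $S(s)\coloneqq P[f(X)>s\mid y(X)=0]$. Since $S$ is right-continuous and $S(1)=0$, there is a smallest $\tau\in[0,1]$ with $S(\tau)\leq F$. Then $\fp(\tau,1)=S(\tau)\leq F$. Also $\fp(\tau,0)\geq F$, because $\fp(\tau,0)$ equals $1$ if $\tau=0$ and $\lim_{s\uparrow\tau}S(s)$ otherwise. The map $q\mapsto\fp(\tau,q)$ is affine and non-increasing, so there is a smallest $q\in[0,1]$ with $\fp(\tau,q)=F$.

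By the choice of $\tau$ and $q$, every threshold below $z_F\coloneqq(\tau,q)$ has false positive rate greater than $F$. Thus $\fp(z)\leq F$ if and only if $z\geq z_F$. Since $\tp$ is non-increasing, $z_F$ attains the maximum in \Cref{def:roc}.

\end{document}
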